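# DaShI: Discovering Approximate Subgroups with Sharp Information Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present DaShI, a family of algorithms that approximate the top-$k$ subgroups of a dataset from a random sample of asymptotically minimum size. Let $\mu$ be the mean of the target, and let $d$ bound the number of subgroups that a transaction supports. For the 1-quality, the MiSoSouP algorithm of Riondato and Vandin draws $16\varepsilon^{-2}(\lfloor\log_2 d\rfloor+1+\ln(1/\delta))$ transactions. DaShI gives the same guarantee with about $8\mu(1-\mu)\varepsilon^{-2}\ln(d/\delta)$. We prove that no algorithm has a smaller leading constant, even for conjunctions of binary attributes. We also determine the optimal sample size, including its leading constant, for the $p$-quality with any $p>0$. Its dependence on $\varepsilon$ changes at $p=1/2$.

**Key words:** Pattern Mining, Sampling, Minimax Sample Complexity

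## 1 INTRODUCTION

*Subgroup discovery* searches a dataset for simply described subsets on which a binary target behaves unusually. Subgroups are commonly ranked by their *$p$-quality*: the $p$-th power of their frequency, times the amount by which their target mean exceeds the overall mean $\mu$. When the dataset is large, one would like to mine only a random sample, and the question is how large that sample must be.

Riondato and Vandin [17] answered this question with a pseudodimension bound. Their main result [17, Thms. 4.12 and 4.13] states that

$$S_{\rm RV}=\frac{16}{\varepsilon^2}\Big(\lfloor\log_2 d\rfloor+1+\ln\frac1\delta\Big)\tag{1}$$

transactions give, with probability at least $1-\delta$, an $\varepsilon$-approximation of the top-$k$ subgroups for $p=1$. Their pseudodimension bound is nearly tight, so refining it cannot reduce (1) by much. This leaves open how many transactions the mining task itself requires.

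### 1.1 Contributions

We determine that number up to a factor $1+o(1)$. Throughout, $v=\mu(1-\mu)$.

- For $p=1$, we show that $(8v/\varepsilon^2+4/\varepsilon)\ln(30d/\delta)+3$ transactions always suffice (Thm. 4.1). The sample size of that theorem is below (1) for all $d,\delta,\mu$ and all $\varepsilon\le1/2$. For small $\varepsilon$ and large $d$, the saving tends to a factor $2/(v\ln2)$. This is at least $11.5$, and it is unbounded as the target becomes imbalanced.
- For every $p>0$, we show that the optimal sample size is $1+o(1)$ times
$$\frac{\kappa_p}{\varepsilon^{2}}\ln\frac d\delta\quad(p>1/2),\qquad\qquad\frac{\kappa_p}{\varepsilon^{1/p}}\ln\frac{d}{\delta\varepsilon^{1/p}}\quad(p\le1/2)$$
(Thm. 5.1). Here $\kappa_1=8v$ and $\kappa_{1/2}=32(1-v)/3$. For $p=1/2$, the algorithm in [17] needs a minimum-frequency constraint and loses constant *factors* in the quality. Ours has a purely additive error and no such constraint.
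- We prove that the constant $8v$ is optimal even for the standard language of conjunctions of at most $c$ conditions on $z\gg c$ binary attributes, for every $k$ (Thm. 5.5).
- For any continuous quality measure, such as information gain, we characterize the optimal sample size at fixed $\varepsilon$ as $d\to\infty$ (Thm. 5.1).
- We close the gap between the two pseudodimension bounds in [17, Lemma 4.11], which was posed there as an open question (Lemma 5.6).

## 2 RELATED WORK

Scheffer and Wrobel [18] introduced sampling for subgroup discovery. Riondato and Vandin [17] found gaps in that analysis, and gave what are, to our knowledge, the best sample sizes fixed in advance for this task. Formula (1) comes from a theorem of Li et al. [11], with its universal constant set to 1. Our bound for $p=1$ involves no unspecified constant.

Later work bounds deviations from the observed data, using Monte Carlo Rademacher averages [14] or, for significance testing, resampled targets [15]. These methods can exploit easy datasets, which we do not attempt. They do not determine the worst-case sample size.

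We use the fact that the frequencies of all patterns sum to at most $d$. This counting idea appears in itemset sampling [3], where Riondato and Upfal [16] later used VC-dimension. Okoroafor [13] recently used it for multi-group learning, with bounds tight up to polylogarithmic factors. Cohen and Kontorovich [5] and Blanchard and Voráček [2] bound the largest error of many empirical frequencies up to universal constants. The former also discuss the use of the Kearns–Saul inequality [10] for this purpose, which we follow in Lemma 4.2. Applying known uniform bounds to each target class separately gives the order of magnitude of Thm. 4.1, but not its constant.

That the hardest pair of parameters governs the estimation of a functional is a principle of Donoho and Liu [6]; see also Juditsky and Nemirovski [9]. The exponent we use is due to Chernoff [4], and it similarly determines exact-recovery thresholds in block models [1]. Lemma 4.3 uses Hoeffding's averaging argument for U-statistics [7], and Lemma 5.2 uses the classical tilting argument [19]. Our contribution is to obtain from these tools matching constants for top-$k$ mining. In this task the language may be arbitrarily larger than $d$, the subgroups overlap, and only the best ones need to be reported.

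## 3 PRELIMINARIES

### 3.1 Subgroup discovery

A *dataset* $\mathcal D$ is a finite bag of transactions, each with description attributes and a target $T\in\{0,1\}$. A transaction is *positive* if $T=1$ and *negative* otherwise. As in [17], the target mean $\mu\in(0,1)$ is known. A *language* $\mathcal L$ is a finite set of *subgroups*, that is, of predicates on the description attributes. The *cover* of a subgroup consists of the transactions that support it. Each transaction supports at most $d\ge1$ subgroups.

The *profile* $\theta(Y)=(\alpha_Y,\beta_Y)$ of a subgroup $Y$ gives the fractions of the positive and of the negative transactions that it covers. We use the same notation for unions of covers. The *generality* of a profile $\theta=(\alpha,\beta)$ is $g(\theta)=\mu\alpha+(1-\mu)\beta$. Double counting gives

$$\sum_{Y\in\mathcal L}\alpha_Y\le d,\qquad\sum_{Y\in\mathcal L}\beta_Y\le d,\qquad\sum_{Y\in\mathcal L}g(Y)\le d.\tag{2}$$

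A *quality measure* is a continuous function $\phi:[0,1]^2\to\mathbb R$, and we write $\phi(Y)=\phi(\theta(Y))$. With $\tau=\mu\alpha/g$ and $u=\tau-\mu$, the *$p$-quality* [8] is $\phi_p=g^pu$, where $\phi_p(0,0)=0$. In particular,

$$\phi_1(\alpha,\beta)=v(\alpha-\beta).$$

Let $r(k)$ be the $\min\{k,|\mathcal L|\}$-th largest quality in $\mathcal L$.

**Definition 3.1** ([17]). An *$\varepsilon$-approximation* is a set of pairs $(Y,q_Y)$ such that:

1. every $Y$ with $\phi(Y)\ge r(k)$ appears;
2. no $Y$ with $\phi(Y)<r(k)-\varepsilon$ appears; and
3. every pair satisfies $|q_Y-\phi(Y)|\le\varepsilon/4$.

In [17], subgroups with an empty cover are left out of the ranking. We keep them, because a sample cannot certify that a cover is empty. For $p$-qualities the two conventions agree whenever $r(k)>0$, and our lower bounds hold under both.

**Lemma 3.2** ([17, Thm. 4.1]). *Suppose $|\tilde q(Y)-\phi(Y)|\le\varepsilon/4$ for all $Y\in\mathcal L$, and define $\tilde r(k)$ from $\tilde q$ as $r(k)$ is defined from $\phi$. Then the pairs $(Y,\tilde q(Y))$ with $\tilde q(Y)\ge\tilde r(k)-\varepsilon/2$ form an $\varepsilon$-approximation.*

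This holds for any $\phi$, since the hypothesis implies $|\tilde r(k)-r(k)|\le\varepsilon/4$.

Samples are drawn uniformly and independently, with replacement. We write $n_1,n_0$ for the numbers of positive and negative transactions in the sample, and $(\hat\alpha_Y,\hat\beta_Y)$ for the profile of $Y$ on the sample. Given $n_1$ and $n_0$, the counts $n_1\hat\alpha_Y$ and $n_0\hat\beta_Y$ are independent binomials.

**Definition 3.3.** The *optimal sample size* $S^*=S^*(\phi,\mu,d,k,\varepsilon,\delta)$ is the least $S$ with the following property. For every language, some possibly randomized algorithm computes an $\varepsilon$-approximation from $S$ sampled transactions with probability at least $1-\delta$, on every dataset with parameters $\mu$ and $d$.

Lower bounds on $S^*$ also apply to progressive algorithms that never draw more than $S$ transactions.

### 3.2 Tail bounds

Let $X$ be Bernoulli with mean $a$. The inequality $\mathbb Ee^{\lambda(X-a)}\le e^{\lambda^2\sigma^2/2}$ holds for all real $\lambda$ with $\sigma^2=1/4$ [7]. For $0<a<1/2$, it also holds with $\sigma^2=(1-2a)/(2\ln(1/a-1))$ [10]. If $a\le e^{-2}$, then $-\ln(1-a)\le2a\ln(1/a)$, so we may take

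$$\sigma^2=\frac1{2\ln(1/a)}.\tag{3}$$

Let $\mathrm{kl}(x,a)=x\ln\frac xa+(1-x)\ln\frac{1-x}{1-a}$, which is at least $(\sqrt x-\sqrt a)^2$. For the mean $\hat a$ of $n$ independent copies of $X$, each tail beyond $x$ has probability at most $e^{-n\,\mathrm{kl}(x,a)}$ [4, 7]. Hence

$$\Pr\big(n\,\mathrm{kl}(\hat a,a)>y\big)\le2e^{-y}.\tag{4}$$

### 3.3 Chernoff information

For $s\in(0,1)$, let $D_s(a,b)=-\ln\big(a^{1-s}b^s+(1-a)^{1-s}(1-b)^s\big)\ge0$. The *Chernoff information* of two profiles $\theta_i=(\alpha_i,\beta_i)$ is

$$C(\theta_0,\theta_1)=\sup_{0<s<1}\big\{\mu D_s(\alpha_0,\alpha_1)+(1-\mu)D_s(\beta_0,\beta_1)\big\}.$$

It is continuous on pairs of interior profiles. We need three standard facts. First,

$$(1-s)\,\mathrm{kl}(x,a)+s\,\mathrm{kl}(x,b)\ge D_s(a,b),\tag{5}$$

because, when the left side is finite, the difference is itself a Kullback–Leibler divergence.

Second, put $a_i=\arcsin\sqrt{\alpha_i}$ and $b_i=\arcsin\sqrt{\beta_i}$. Then $D_{1/2}(\alpha_0,\alpha_1)=-\ln\cos(a_1-a_0)\ge(a_1-a_0)^2/2$, so

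$$\mu(a_1-a_0)^2+(1-\mu)(b_1-b_0)^2\le2C(\theta_0,\theta_1).\tag{6}$$

Since $\sin$ and $\sin^2$ are 1-Lipschitz, (6) remains true with $(a_i,b_i)$ replaced by $(\sqrt{\alpha_i},\sqrt{\beta_i})$ or by $(\alpha_i,\beta_i)$.

Third, Taylor expansion gives, uniformly in $s$ and for $a,b$ in a compact subset of $(0,1)$,

$$D_s(a,b)=\frac{s(1-s)(b-a)^2}{2a(1-a)}+O(|b-a|^3).\tag{7}$$

## 4 ALGORITHMS

Each variant of DaShI estimates all qualities within $\varepsilon/4$ and then applies Lemma 3.2.

### 4.1 DaShI for 1-quality

#### 4.1.1 Bound to the sample size

Since $|\phi_1|\le v$, the estimate $0$ suffices when $\varepsilon\ge4v$. Otherwise we use

$$\tilde q(Y)=v(\hat\alpha_Y-\hat\beta_Y),$$

with $\tilde q=0$ if $n_1n_0=0$.

**Theorem 4.1.** *Let $0<\varepsilon<4v$ and $\delta\in(0,1)$. Let $S$ be the least odd integer with*

$$S\ge1+\Big(\frac{8v}{\varepsilon^2}+\frac1v\Big)\ln\frac{30d}\delta.\tag{8}$$

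*With probability at least $1-\delta$, a sample of size $S$ satisfies $|\tilde q(Y)-\phi_1(Y)|\le\varepsilon/4$ for all $Y\in\mathcal L$.*

The proof uses two lemmas about the quantity $h=n_1n_0/(n_1+n_0)$.

**Lemma 4.2.** *Given $n_1,n_0\ge1$, for every $x>0$,*

$$\Pr\Big(\max_{Y\in\mathcal L}\big|(\hat\alpha_Y-\hat\beta_Y)-(\alpha_Y-\beta_Y)\big|>x\Big)\le30d\,e^{-2hx^2}.$$

*Proof.* Put $L=2hx^2$. We may assume $L\ge2$, since otherwise the bound exceeds 1. Fix $Y$ and let $m_Y=\max\{\alpha_Y,\beta_Y\}$. If $\sigma^2$ is valid in the sense of Sect. 3.2 for both $\alpha_Y$ and $\beta_Y$, then, as $1/n_1+1/n_0=1/h$, the error for $Y$ exceeds $x$ with probability at most $2e^{-hx^2/(2\sigma^2)}$.

We claim that this probability is at most $2e^2m_Ye^{-L}$.

- If $m_Y=0$, the error is zero.
- If $m_Y\ge e^{-2}$, the claim follows by taking $\sigma^2=1/4$.
- If $m_Y=e^{-y}$ with $y>2$, then (3) allows $\sigma^2=1/(2y)$, giving the bound $2e^{-Ly/2}$. This is at most $2e^{2-y-L}$, because $(L-2)(y-2)\ge0$.

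By (2), $\sum_Ym_Y\le2d$. A union bound and $4e^2<30$ complete the proof. ∎

**Lemma 4.3.** *If $S\ge3$ is odd and $\lambda>0$, then $\mathbb Ee^{-\lambda h}\le\exp\big(-(S-1)v\lambda/(1+\lambda)\big)$.*

*Proof.* Write $S=2r+1$. Independently of the sample, choose $r$ disjoint pairs of sample positions uniformly at random. Let $W$ count the pairs whose two targets differ. Then $W$ is binomial with parameters $r$ and $2v$, and its expectation given the sample is $r\,n_1n_0/\binom S2=h$. By Jensen's inequality,

$$\mathbb Ee^{-\lambda h}\le\mathbb Ee^{-\lambda W}\le\exp\big(-2rv(1-e^{-\lambda})\big).$$

Finally, $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. ∎

*Proof of Thm. 4.1.* Let $x=\varepsilon/(4v)$ and $\lambda=2x^2$. Given $n_1,n_0$, the failure probability is at most $30de^{-\lambda h}$. This is Lemma 4.2 when $h>0$, and it is trivial when $h=0$. Since $(1+\lambda)/(v\lambda)=8v/\varepsilon^2+1/v$, Lemma 4.3 and (8) bound its expectation by $\delta$. ∎

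The bound in Sect. 1.1 follows from $1/v<4/\varepsilon$. To compare with (1), let $\varepsilon\le1/2$. The coefficient in (8) is convex in $v\in[\varepsilon/4,1/4]$, with endpoint values $6/\varepsilon\le2/\varepsilon^2+4$. So, for every $\mu$,

$$S\le3+\Big(\frac2{\varepsilon^2}+4\Big)\ln\frac{30d}\delta\le\frac{3\ln(d/\delta)+11}{\varepsilon^2}<S_{\rm RV}.$$

#### 4.1.2 The algorithm

The estimate $\tilde q$ is the ordinary 1-quality computed on the sample, multiplied by the common factor $vS^2/(n_1n_0)$. An exact mining algorithm can therefore be used without changing its quality function.

> **Algorithm 1: DaShI-1**
>
> 1. If $\varepsilon\ge4v$, return $\{(Y,0):Y\in\mathcal L\}$.
> 2. Draw $S$ transactions, with $S$ as in Thm. 4.1.
> 3. Mine the sample to find $\tilde r(k)$.
> 4. Return all pairs $(Y,\tilde q(Y))$ with $\tilde q(Y)\ge\tilde r(k)-\varepsilon/2$.

Theorem 4.1 and Lemma 3.2 give the following guarantee.

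**Corollary 4.4.** *With probability at least $1-\delta$, DaShI-1 returns an $\varepsilon$-approximation for the 1-quality.*

### 4.2 DaShI for arbitrary quality measures

For a general $\phi$, we report the midpoint of its range over a confidence region. The algorithm has two parameters, $N>0$ and $\gamma\in(0,1/2]$. Define the nonincreasing functions

$$\ell(g)=\ln\frac{32d}{\delta\max\{g,\gamma\}},\qquad\Lambda(g)=\ell(g)+\ln\ell(g).$$

For a subgroup $Y$, let

$$F_Y(\alpha,\beta)=n_1\mathrm{kl}(\hat\alpha_Y,\alpha)+n_0\mathrm{kl}(\hat\beta_Y,\beta),\qquad R_Y=\{\theta\in[0,1]^2:F_Y(\theta)\le\Lambda(g(\theta))\}.$$

The estimate is $\tilde q(Y)=\frac12(\inf_{R_Y}\phi+\sup_{R_Y}\phi)$, or $0$ if $n_1n_0=0$.

**Theorem 4.5.** *Let $\omega$ be the maximum minus the minimum of $\phi$ on $\{g\le2\gamma\}$. Suppose that $\omega<\varepsilon/4$, and that*

$$N\,C(\theta_0,\theta_1)>\Lambda\big(\min\{g(\theta_0),g(\theta_1)\}\big)\quad\text{whenever}\quad|\phi(\theta_1)-\phi(\theta_0)|>\frac\varepsilon2-2\omega.\tag{9}$$

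*If $S\ge\big(\sqrt N+\sqrt{\ln(4/\delta)/v}\big)^2$, then with probability at least $1-\delta$ we have $|\tilde q(Y)-\phi(Y)|\le\varepsilon/4$ for all $Y\in\mathcal L$.*

The number of subgroups with small generality is unbounded. The next lemma handles them in batches.

**Lemma 4.6.** *Given $n_1,n_0\ge1$, with probability at least $1-\delta/2$, every $R_Y$ contains a profile $\theta'$ with $|\phi(\theta')-\phi(Y)|\le\omega$.*

*Proof.* Call $Y$ *light* if $g(Y)\le\gamma$, and *heavy* otherwise. Greedily split the light subgroups into batches whose generalities sum to a value in $(\gamma,2\gamma]$, except possibly for a last batch with sum at most $\gamma$. Let $\mathcal U$ consist of the covers of the heavy subgroups and, for each batch, the union of its covers. By (2),

$$\sum_{U\in\mathcal U}\max\{g(U),\gamma\}\le d+\gamma\le2d.$$

By (4), $F_U(\theta(U))$ is stochastically dominated by $\ln4$ plus the sum of two independent standard exponential variables. With $\ell$ and $\Lambda$ evaluated at $g(U)$, and using $1+\ln\ell\le\ell$, we get

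$$\Pr\big(F_U(\theta(U))>\Lambda\big)\le4(1+\Lambda)e^{-\Lambda}\le8e^{-\ell}=\frac{\delta\max\{g(U),\gamma\}}{4d}.$$

So with probability at least $1-\delta/2$, all $U\in\mathcal U$ satisfy $F_U(\theta(U))\le\Lambda(g(U))$. Assume that this happens.

For a heavy $Y$, take $\theta'=\theta(Y)$. For a light $Y$ whose batch has union $U$, take

$$\theta'=\big(\min\{\hat\alpha_Y,\alpha_U\},\ \min\{\hat\beta_Y,\beta_U\}\big).$$

If $\hat\alpha_Y\le\alpha_U$, the first term of $F_Y(\theta')$ vanishes. Otherwise $\alpha_U<\hat\alpha_Y\le\hat\alpha_U$, and this term is at most $n_1\mathrm{kl}(\hat\alpha_U,\alpha_U)$. The second term is treated in the same way. As $g(\theta')\le g(U)$,

$$F_Y(\theta')\le F_U(\theta(U))\le\Lambda(g(U))\le\Lambda(g(\theta')).$$

Thus $\theta'\in R_Y$. Both $\theta'$ and $\theta(Y)$ have generality at most $2\gamma$, so their qualities differ by at most $\omega$. ∎

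*Proof of Thm. 4.5.* By Sect. 3.2, $\Pr(n_1<\mu N)\le e^{-\mu(\sqrt S-\sqrt N)^2}\le\delta/4$. Likewise, $\Pr(n_0<(1-\mu)N)\le\delta/4$. With probability at least $1-\delta$, neither event occurs and the conclusion of Lemma 4.6 holds.

In that case, let $\theta_0,\theta_1\in R_Y$. For every $s$, (5) gives

$$N\big(\mu D_s(\alpha_0,\alpha_1)+(1-\mu)D_s(\beta_0,\beta_1)\big)\le(1-s)F_Y(\theta_0)+sF_Y(\theta_1)\le\Lambda\big(\min_i g(\theta_i)\big).$$

By (9), $|\phi(\theta_1)-\phi(\theta_0)|\le\varepsilon/2-2\omega$. Hence $\tilde q(Y)$ is within $\varepsilon/4-\omega$ of $\phi(\theta')$, and within $\varepsilon/4$ of $\phi(Y)$. ∎

### 4.3 DaShI for $p$-qualities

#### 4.3.1 The leading constant

For a pair of profiles, write $\Gamma=|\phi_p(\theta_1)-\phi_p(\theta_0)|$ and $C=C(\theta_0,\theta_1)$. Define

$$\nu=\max\{2,1/p\},\qquad\kappa_p=\sup_{\theta_0\ne\theta_1}\frac{(2\Gamma)^\nu}{C}.\tag{10}$$

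The constant $\kappa_p$ is positive and depends only on $p$ and $\mu$. The next two lemmas show that it is finite.

**Lemma 4.7.** *Let $g=\min_ig(\theta_i)$. If $p\le1/2$, then $\Gamma\le2(2C)^p$. If $p>1/2$, then*

$$\Gamma\le(2p+1)\big(\sqrt g+\sqrt{2C}\big)^{2p-1}\sqrt{2C}.$$

*Proof.* Write $x_i=\big(\sqrt{\mu\alpha_i},\sqrt{(1-\mu)\beta_i}\big)=r_i(\sin\psi_i,\cos\psi_i)$. Then $r_i^2=g(\theta_i)$ and $\phi_p(\theta_i)=r_i^{2p}(\sin^2\psi_i-\mu)$. Assume $r_0\le r_1$, and let $w=|\sin(\psi_1-\psi_0)|$. Since $|\sin^2\psi_1-\sin^2\psi_0|\le w$,

$$\Gamma\le(r_1^{2p}-r_0^{2p})+r_0^{2p}w.$$

Both $r_1-r_0$ and $r_0w$ are at most $\varrho=\|x_1-x_0\|_2$, and $\varrho\le\sqrt{2C}$ by (6). If $p\le1/2$, each of the two terms is at most $\varrho^{2p}$. If $p>1/2$, they are at most $2p(r_0+\varrho)^{2p-1}\varrho$ and $r_0^{2p-1}\varrho$, respectively. ∎

On $(0,1)^2$, define

$$V_p=\frac{\alpha(1-\alpha)}\mu(\partial_\alpha\phi_p)^2+\frac{\beta(1-\beta)}{1-\mu}(\partial_\beta\phi_p)^2.$$

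**Lemma 4.8.** *Let $p\ge1/2$.*

1. *We have $\kappa_p=32\sup V_p<\infty$. In particular, $\kappa_1=8v$ and $\kappa_{1/2}=32(1-v)/3$. If $\mu=1/2$, then $\kappa_2=27/32$.*
2. *For every $\eta>0$ there is $\zeta>0$ such that, for all small enough $\varepsilon$, some pair of rational profiles in $[\zeta,1-\zeta]^2$ has $\Gamma>\varepsilon/2$ and $C\le(1+\eta)\varepsilon^2/\kappa_p$.*

*Proof.* Differentiation gives

$$V_p=g^{2p-1}\Big[(1-\alpha)\,\tau\,\big(1-\mu+(p-1)u\big)^2+(1-\beta)(1-\tau)\big(\mu-(p-1)u\big)^2\Big].$$

Dropping the factors $1-\alpha$ and $1-\beta$ yields

$$V_p\le g^{2p-1}\big(\tau(1-\tau)+p^2u^2\big),\tag{11}$$

so $V_p$ is bounded.

In the coordinates $(a,b)$ of (6), we have $(\partial_a\phi_p)^2/\mu+(\partial_b\phi_p)^2/(1-\mu)=4V_p$. Integrating along a segment and applying Cauchy–Schwarz gives

$$\Gamma^2\le4\sup V_p\cdot\big(\mu(a_1-a_0)^2+(1-\mu)(b_1-b_0)^2\big).$$

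This extends to boundary profiles by continuity. By (6), $\kappa_p\le32\sup V_p$.

Conversely, fix an interior $\theta_0=(\alpha,\beta)$ with $V=V_p(\theta_0)>0$, and set

$$\theta_1=\theta_0+t\Big(\frac{\alpha(1-\alpha)}\mu\partial_\alpha\phi_p,\ \frac{\beta(1-\beta)}{1-\mu}\partial_\beta\phi_p\Big).$$

As $t\downarrow0$, we have $\Gamma\sim tV$ and, by (7), $C\sim t^2V/8$. Thus $4\Gamma^2/C\to32V$, which proves the formula for $\kappa_p$. For part 2, choose $V$ close to $\sup V_p$, take $t=(1+\eta')\varepsilon/(2V)$ with $\eta'>0$ small, and perturb both profiles to rational points.

It remains to evaluate the suprema. For $p=1$, the maximum is $v/4$, at $(1/2,1/2)$. For $p=1/2$, the right side of (11) is largest at $\tau=(2-\mu)/3$, where it equals $(1-v)/3$. This value is approached as $\theta\to0$ with $\tau$ fixed. For $p=2$ and $\mu=1/2$, we have $V_2=(\alpha^3(1-\alpha)+\beta^3(1-\beta))/8$, whose maximum is $27/1024$. ∎

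#### 4.3.2 Bound to the sample size

Define

$$L_p=\ln\frac d\delta\quad(p>1/2),\qquad\qquad L_p=\ln\frac d{\delta\varepsilon^{1/p}}\quad(p\le1/2).$$

**Theorem 4.9.** *Fix $\mu$ and $p>0$. If $\varepsilon\to0$ and $L_p\to\infty$, at any relative rates, then $S^*\le(1+o(1))\kappa_pL_p/\varepsilon^\nu$.*

*Proof.* Fix $\eta\in(0,1)$. Constants in this proof may depend on $\mu,p,\eta$ only. We apply Thm. 4.5 with

$$\gamma=\frac12\Big(\frac{\eta\varepsilon}4\Big)^{1/p},\qquad N=\frac{(1+\eta)\kappa_pL_p}{((1-\eta)\varepsilon)^\nu}.$$

As $u\in[-\mu,1-\mu]$, we have $\omega\le(2\gamma)^p=\eta\varepsilon/4$. Every pair in (9) therefore has $2\Gamma>(1-\eta)\varepsilon$, and (10) gives

$$NC>(1+\eta)L_p.\tag{12}$$

If $p\le1/2$, then $\Lambda\le\Lambda(0)=L_p+O(\ln L_p)$, so (9) holds for large $L_p$.

If $p>1/2$, let $G=\max\{\min_ig(\theta_i),\gamma\}$. Lemma 4.7 gives $\varepsilon=O(G^{p-1/2}\sqrt C+C^p)$. Hence, for positive constants $K_1,K_2$,

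$$C\ge K_1\min\{\varepsilon^2G^{1-2p},\ \varepsilon^{1/p}\}\ge K_2\,\varepsilon^2G^{1-2p}.$$

The second inequality holds because $\varepsilon^2G^{1-2p}\le\varepsilon^2\gamma^{1-2p}=O(\varepsilon^{1/p})$. It follows that $NC\ge K_3L_pG^{1-2p}$ for a constant $K_3>0$. On the other hand, $\Lambda(G)\le2L_p(1+\ln(32/G))$ once $L_p\ge1$. So (9) holds whenever $G$ is below some constant $g_*>0$. For $G\ge g_*$, we have $\Lambda(G)=L_p+O(\ln L_p)$, and (9) follows from (12).

Finally, $\ln(4/\delta)=O(L_p)=o(N)$, so Thm. 4.5 needs $(1+o(1))N$ transactions. Apply Lemma 3.2 and let $\eta\downarrow0$. ∎

## 5 LOWER BOUNDS

We now show that these sample sizes are optimal. For a quality measure $\phi$, let

$$I(\varepsilon)=\inf\{C(\theta_0,\theta_1):\phi(\theta_1)-\phi(\theta_0)>\varepsilon/2\},$$

with $\inf\emptyset=\infty$. The function $I$ is nondecreasing. It is positive by (6) and the uniform continuity of $\phi$.

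**Theorem 5.1.** *Fix $\mu$. The following statements hold uniformly in $k\ge1$.*

1. *Fix $p>0$, and let $\delta\le1/2$. If $\varepsilon\to0$ and $L_p\to\infty$, at any relative rates, then for the $p$-quality*
$$S^*=(1+o(1))\,\frac{\kappa_pL_p}{\varepsilon^{\max\{2,1/p\}}}.$$
2. *Fix a quality measure $\phi$, $\varepsilon>0$ and $\delta\le1/2$. Then*
$$\frac1{I(\varepsilon)}\le\liminf_{d\to\infty}\frac{S^*}{\ln d}\le\limsup_{d\to\infty}\frac{S^*}{\ln d}\le\lim_{\varepsilon'\uparrow\varepsilon}\frac1{I(\varepsilon')}.$$
*In particular, $S^*/\ln d\to1/I(\varepsilon)$ for all but countably many $\varepsilon$.*

For $p=1$, part 1 shows that DaShI-1 is asymptotically optimal. For $p\le1/2$, the condition $L_p\to\infty$ is automatic, so part 1 holds even for $d=1$. We first describe the datasets used in the proof.

### 5.1 A family of hard datasets

Fix distinct rational interior profiles $\theta_0,\theta_1$, and let $C=C(\theta_0,\theta_1)$. There are $B$ *blocks*, each containing $m$ *coins*. Coin $i$ of block $j$ has a *type* $\sigma(j,i)\in\{0,1\}$. The types are independent and uniform.

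Given $\sigma$, a *record* $(T,J,X_1,\dots,X_m)$ is generated as follows. The target $T$ is Bernoulli with mean $\mu$, and $J$ is an independent uniform block. Given these, the $X_i$ are independent Bernoulli variables, with means $\alpha_{\sigma(J,i)}$ if $T=1$ and $\beta_{\sigma(J,i)}$ if $T=0$.

Draw $\sigma$ and then $S$ records. Next draw a fresh $\sigma'$ from the conditional distribution of $\sigma$ given the records. A coin *flips* if it has type 1 in $\sigma$ and type 0 in $\sigma'$. The *design* is the list of the pairs $(T,J)$ of the $S$ records.

**Lemma 5.2.** *Let $\theta_0,\theta_1\in[\zeta,1-\zeta]^2$ and $0<\eta\le1/16$. There is $t_0=t_0(\mu,\zeta,\eta)$ such that the following holds whenever $t\ge t_0$ and $SC\le(1-3\eta)Bt$. One can call blocks* good *or* bad*, depending only on the design, so that:*

1. *each block is good with probability at least $1-\eta^2$; and*
2. *given the design, coins flip independently, and each coin of a good block flips with probability at least $e^{-(1-\eta)t}$.*

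*Proof.* Let $M=(1-2\eta)t/C$. In this proof, $n_1$ and $n_0$ count the positive and negative records of one block. Call the block good if $n_1\le\mu M$ and $n_0\le(1-\mu)M$. By Chebyshev's inequality, each condition fails with probability at most $C/(v\eta^2t)$. Since $C\le\ln(1/\zeta)$, part 1 follows for large $t$.

Given the design, the coins' types and observed bits are independent across coins. The conditional distribution of $\sigma$ therefore factorizes, and the flips are independent. Let $P_0,P_1$ be the distributions of the $n_1+n_0$ observed bits of a coin under its two types. The coin flips with probability

$$\pi=\frac12\sum_x\frac{P_0(x)P_1(x)}{P_0(x)+P_1(x)}\ge\frac14\sum_x\min\{P_0(x),P_1(x)\}.$$

Let $Z(s)=\sum_xP_0(x)^{1-s}P_1(x)^s$. Since $Z(0)=Z(1)=1$, there is $s\in(0,1)$ with $Z'(s)=0$. Under the product distribution $Q=P_0^{1-s}P_1^s/Z(s)$, the variable $\xi=\ln(P_1/P_0)$ then has mean zero. By Jensen's inequality,

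$$\sum_x\min\{P_0(x),P_1(x)\}\ge Z(s)\,\mathbb E_Qe^{-|\xi|}\ge Z(s)\,e^{-\sqrt{\operatorname{Var}_Q\xi}}.$$

In a good block,

$$-\ln Z(s)=n_1D_s(\alpha_0,\alpha_1)+n_0D_s(\beta_0,\beta_1)\le MC=(1-2\eta)t.$$

A positive record contributes to $\xi$ one of two values. These differ by at most $2|\alpha_1-\alpha_0|/\zeta$, since $\ln(a/(1-a))$ is $(2/\zeta)$-Lipschitz on $[\zeta,1-\zeta]$. The analogous statement holds for negative records. By (6),

$$\operatorname{Var}_Q\xi\le\frac{n_1(\alpha_1-\alpha_0)^2+n_0(\beta_1-\beta_0)^2}{\zeta^2}\le\frac{2MC}{\zeta^2}\le\frac{2t}{\zeta^2}.$$

Thus $\pi\ge\frac14\exp\big(-(1-2\eta)t-\sqrt{2t}/\zeta\big)\ge e^{-(1-\eta)t}$ for large $t$. ∎

We will turn records into transactions by maps that do not depend on $\sigma$. All probabilities are rational, including $\mu$. So for each $\sigma$, the resulting distribution is the uniform distribution on a finite dataset $\mathcal D_\sigma$ with target mean $\mu$.

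Say that $\sigma$ and $\sigma'$ *conflict* if some subgroup has maximum quality in $\mathcal D_\sigma$, and its quality in $\mathcal D_{\sigma'}$ is lower by more than $\varepsilon/2$.

**Lemma 5.3.** *If an algorithm using $S$ transactions succeeds with probability at least $1-\delta$ on every $\mathcal D_\sigma$, then a conflict has probability at most $\delta(2-\delta)$.*

*Proof.* Under a conflict, no output is an $\varepsilon$-approximation for both datasets, whatever $k$ is. Indeed, the subgroup in question must be reported, with a value within $\varepsilon/4$ of both its qualities.

Let $f$ be the probability that the output is valid for $\mathcal D_\sigma$, given the records and the algorithm's random bits. Under this conditioning, $\sigma$ and $\sigma'$ are independent and identically distributed. The output is thus valid for both with probability $\mathbb Ef^2\ge(\mathbb Ef)^2\ge(1-\delta)^2$. ∎

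### 5.2 The optimal sample size

**Lemma 5.4.** *Let $\theta_0,\theta_1\in[\zeta,1-\zeta]^2$ be rational, and let $B\ge1$ be an integer with $\phi(\theta_1/B)-\phi(\theta_0/B)>\varepsilon/2$. Let $\delta\le1/2$ and $t=\ln(Bd/\delta)$. Then*

$$S^*\ge(1-o(1))\frac{Bt}{C(\theta_0,\theta_1)}\qquad\text{as }t\to\infty,$$

*where the $o(1)$ term depends only on $t$, $\mu$ and $\zeta$.*

*Proof.* Take $m=d$. Map a record to the transaction with attributes $A_i=JX_i$, for $1\le i\le d$, and target $T$. The language consists of the conditions $A_i=j$ with $1\le j\le B$. Each transaction supports at most $d$ of them. The subgroup $A_i=j$ has profile $\theta_{\sigma(j,i)}/B$, so any flip causes a conflict.

Fix $\eta\in(0,1/16]$, and suppose $SC\le(1-3\eta)Bt$ with $t$ large. By Lemma 5.2 and Markov's inequality, at least half the blocks are good with probability at least $7/8$. Put $K=e^{\eta t}/2$, so that $(Bd/2)e^{-(1-\eta)t}=K\delta$. Some coin then flips with probability at least

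$$\frac78\big(1-e^{-K\delta}\big)\ge\frac78\cdot\frac{K\delta}{1+K\delta}.$$

For $K>16$ this exceeds $\delta(2-\delta)$, because $(2-\delta)(1+K\delta)\le2+3K/4<7K/8$. By Lemma 5.3, $S$ transactions do not suffice. Let $\eta\downarrow0$. ∎

*Proof of Thm. 5.1.* We first note that rational interior pairs suffice in (10) and in the definition of $I$. The function $e^{-D_s}$ is jointly concave, is at most 1, and equals 1 at $(1/2,1/2)$. So moving both profiles by the same small fraction toward $(1/2,1/2)$ does not increase $C$. It changes their qualities arbitrarily little. By continuity, we may then perturb them to rational points.

*Part 1.* The upper bound is Thm. 4.9. For $p>1/2$, the lower bound follows from Lemma 5.4 with $B=1$ and the pairs of Lemma 4.8(2).

For $p\le1/2$, fix a rational interior pair with $(2\Gamma)^{1/p}/C\ge(1-\eta)\kappa_p$, labeled so that $\theta_1$ has the larger quality. Take $B=\lceil(2\Gamma/\varepsilon)^{1/p}\rceil-1$. Since $\phi_p(\theta/B)=B^{-p}\phi_p(\theta)$, Lemma 5.4 applies for small $\varepsilon$, with $t=L_p+O(1)$. It gives

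$$S^*\ge(1-o(1))(1-\eta)\kappa_pL_p/\varepsilon^{1/p}.$$

Now let $\eta\downarrow0$.

*Part 2.* The lower bound is trivial if $I(\varepsilon)=\infty$. Otherwise, apply Lemma 5.4 with $B=1$ to pairs approaching the infimum $I(\varepsilon)$.

For the upper bound, fix $\varepsilon'\in(0,\varepsilon)$ and a finite $I'\in(0,I(\varepsilon')]$. By continuity of $\phi$ at the origin, we can fix $\gamma$ with $\omega\le(\varepsilon-\varepsilon')/4$. Every pair in (9) then has $C\ge I'$, so (9) holds with $N=(\Lambda(0)+1)/I'$. Theorem 4.5 and Lemma 3.2 give $S^*\le(1+o(1))(\ln d)/I'$. Let $I'\uparrow I(\varepsilon')$ and then $\varepsilon'\uparrow\varepsilon$. ∎

### 5.3 Languages of conjunctions

The experiments in [17] use the language of all conjunctions of equality conditions on between 1 and $c$ of the $z$ attributes. For this language, $d=\sum_{i=1}^c\binom zi$. Its subgroups overlap heavily, so one might hope for a smaller constant. The next theorem rules this out.

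**Theorem 5.5.** *Fix $\mu$, and consider this language over $z$ binary attributes. Let $k\ge1$ and $\delta\le1/2$ be arbitrary, and let $\varepsilon\to0$ and $z/c\to\infty$. Any algorithm that computes an $\varepsilon$-approximation for the 1-quality with probability at least $1-\delta$, on every dataset with target mean $\mu$, needs*

$$S\ge(1-o(1))\frac{8v\ln d}{\varepsilon^2}.$$

*Proof.* Fix $\eta\in(0,1/16]$. Choose a rational $\Delta$ with $\frac{\varepsilon}{4v(1-\eta)}<\Delta<\frac\varepsilon{4v(1-2\eta)}$, and let

$$\theta_1=\big(\tfrac12+(1-\mu)\Delta,\ \tfrac12-\mu\Delta\big),\qquad\theta_0=(1,1)-\theta_1.$$

Then $\alpha_1-\beta_1=\Delta$ and $\alpha_0-\beta_0=-\Delta$. By (7), $C=(2+o(1))v\Delta^2$.

Take $B=c$ and $m=\lfloor z/c\rfloor-1$. Add to each block a coin with index 0 whose type is always 1. This does not affect Lemmas 5.2 and 5.3. Give each coin $(j,i)$ an attribute $A_{j,i}$, equal to $X_i$ if $J=j$ and to 1 otherwise. Set any remaining attributes to 1.

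We claim that every subgroup has quality at most $v\Delta$. Suppose it has $c_j$ conditions on attributes of block $j$. Given $J=j$, its other conditions have fixed truth values. Given also $T$, these $c_j$ conditions are independent, and the probability of each changes by $\Delta$ when $T$ changes. So the probability of their conjunction changes by at most $c_j\Delta$. Averaging over $j$ gives $\alpha-\beta\le\Delta\sum_jc_j/c\le\Delta$, as claimed.

Put $t=\ln m$ and suppose $SC\le(1-3\eta)ct$. By Lemma 5.2, for large $m$, a given block has no flip with probability at most $\eta^2+e^{-m^\eta}\le2\eta^2$. By Markov's inequality, with probability at least $7/8$, the fraction $f$ of blocks that contain a flip is at least $1-\eta$.

In that case, let $i_j$ be a flipped coin of block $j$ if there is one, and let $i_j=0$ otherwise. The subgroup $\bigwedge_j(A_{j,i_j}=1)$ has the maximum quality $v\Delta$ in $\mathcal D_\sigma$. In $\mathcal D_{\sigma'}$ its quality is $v\Delta(1-2f)$. The difference is $2v\Delta f>\varepsilon/2$, so there is a conflict. Since $7/8>\delta(2-\delta)$, this contradicts Lemma 5.3. Therefore

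$$S>\frac{(1-3\eta)\,c\ln m}C\ge(1-o(1))(1-3\eta)(1-2\eta)^2\,\frac{8v\,c\ln m}{\varepsilon^2}.$$

Finally, $\ln d\le c\ln(ez/c)=(1+o(1))\,c\ln m$. Let $\eta\downarrow0$. ∎

### 5.4 Tightness of the pseudodimension lower bound

Riondato and Vandin study the family $\mathcal P$ of functions $\rho_Y(t)=\mathbb 1[t\text{ supports }Y]\,(t.T-\mu)$. For conjunctions with $c=z$, they show that its largest possible pseudodimension is $z-1$ or $z$ [17, Lemma 4.11], and they ask which bound is loose. An argument in the style of Natschläger and Schmitt [12] shows that their lower bound is exact.

**Lemma 5.6.** *If $z\ge3$, then for arbitrary attribute domains and any $c$, the pseudodimension of $\mathcal P$ is at most $z-1$.*

*Proof.* For a fixed $t$, the value $\rho_Y(t)$ depends only on whether $t$ supports $Y$. So if the pseudodimension is $n$, the covers shatter a set $W$ of $n$ transactions. We may assume $n\ge3$.

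Some subgroup covers all of $W$, so some attribute is constant on $W$. For each $t\in W$, some subgroup covers $W\setminus\{t\}$ but not $t$. Hence some attribute is constant on $W\setminus\{t\}$ but not on $W$. No attribute serves two different transactions $t,t'$, because $W\setminus\{t\}$ and $W\setminus\{t'\}$ intersect and have union $W$. We have found $n+1$ distinct attributes, so $n\le z-1$. ∎

## 6 NUMERICAL COMPARISON

The table evaluates (1) and (8) for the languages used in [17], with $\varepsilon=0.01$ and $\delta=0.1$. For DaShI-1 we use the least favorable mean, $\mu=1/2$, so the sizes shown suffice for any target. These are values of the formulas; we ran no experiments.

| Dataset | $z$ | $c$ | $d$ | MiSoSouP-1 | DaShI-1 | Ratio |
|---|---|---|---|---|---|---|
| Car | 6 | 4 | 56 | 1,328,414 | 194,623 | 6.8 |
| Tic-Tac-Toe | 9 | 5 | 381 | 1,808,414 | 232,981 | 7.8 |
| Mushroom | 22 | 4 | 9,108 | 2,608,414 | 296,475 | 8.8 |

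For the 2-quality with $\mu=1/2$, the coefficient of $\varepsilon^{-2}\ln d$ falls from $64/\ln2\approx92.3$ in [17, Eq. (19)] to its optimal value $27/32$.

## 7 CONCLUSIONS

We determined the worst-case number of uniform samples needed to approximate the top-$k$ subgroups, including the leading constant, for every $p$-quality. For the 1-quality, the optimum is attained by rescaling the quality measured on the sample, and the bound is explicit for all parameter values.

Our lower bounds keep $\mu$ fixed and concern the largest sample an algorithm may draw. They leave room for progressive algorithms that stop earlier on easy datasets. We have also not studied how to prune the search space under the estimate of Sect. 4.2.
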